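\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf A Direct Proof of Chen's Confidence Interval for the Mean of a
Bounded Random Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Chen's explicit confidence interval
for a bounded mean has the prescribed coverage probability. The proof uses one
tangent-line inequality, Markov's inequality and a quadratic equation. It needs
neither relative entropy nor any optimization.
\end{abstract}

\section{Introduction}

An interval estimate of a bounded mean is most useful when it has a closed form
and its confidence level is guaranteed at every sample size. Chen, Zhou and
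Aravena 2007 found such an interval for a binomial parameter, and Chen 2008
showed that it is valid for general distributions on $[0,1]$.

Chen's proof has three parts. Theorem 1 of Hoeffding 1963, obtained by
minimizing an exponential moment, bounds the tails by relative entropy. Lemma 1
of Massart 1990 bounds the entropy by a rational function. Four further lemmas,
including a concavity argument, turn the tail bound into an interval. The
second part has other proofs. Reeve 2024 (Lemma 8) proceeds by differentiation.
The shortest way we know is to add two instances of the inequality
$a\ln\frac ab\ge a-b+\frac{3(a-b)^2}{2(a+2b)}$, which goes back to Kemperman
1969; see Schmitt 2026 (Lemma 5.1) for a proof by Jensen's inequality. Each of
these routes first computes the optimal exponent and then weakens it.

In this article, we reach the required exponent in one step, by centering the
exponential moment one third of the way from the mean to the threshold. This
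removes the minimization, the entropy, and the separate treatment of thresholds
outside $(0,1)$. One calculation covers both tails. The four inversion lemmas
are replaced by squaring one inequality. None of the results cited above is
assumed.

\section{Explicit Formula}

An affine change of variable reduces any bounded range to $[0,1]$. The
following is Theorem 1 of Chen 2008.

\begin{theorem}\label{main}
Let $\delta\in(0,1)$ and $c=\frac{9}{2\ln(2/\delta)}$. Let $\Zb$ be the average
of $n$ independent copies of a random variable $Z$ with values in $[0,1]$ and
mean $\mu\in(0,1)$. Put
\begin{align*}
L&=\Zb+\frac{3}{4+nc}\left[1-2\Zb-\sqrt{1+nc\Zb(1-\Zb)}\right],\\
U&=\Zb+\frac{3}{4+nc}\left[1-2\Zb+\sqrt{1+nc\Zb(1-\Zb)}\right].
\end{align*}
Then $\Pr\{L<\mu<U\}\ge1-\delta$.
\end{theorem}

The condition $0<\mu<1$ is tacit in Chen's statement and explicit in his Lemma
4. It cannot be dropped: almost surely, $L=\mu$ if $\mu=0$, and $U=\mu$ if
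$\mu=1$. In these two cases the closed interval $[L,U]$ contains $\mu$ with
probability one.

The proof rests on two short lemmas. Throughout, we write $D=(\Zb-\mu)/3$.

\begin{lemma}\label{tangent}
For every real $x$, we have $(1-x)e^{3x}\le 1+2x+\frac32x^2$.
\end{lemma}

\begin{pf}
The function $(1+2x+\frac32x^2)e^{-3x}$ has second derivative
$\frac{27}{2}x^2e^{-3x}\ge0$, so it lies above its tangent line $1-x$ at the
origin.
\end{pf}

\begin{lemma}\label{tail}
Let $d\ne0$ be such that $q=\mu+d\in(0,1)$, and let $r=\frac{d^2}{q(1-q)}$.
Then $\Pr\{D/d\ge1\}\le e^{-9nr/2}$.
\end{lemma}

\begin{pf}
Put $\lambda=\frac{3d}{q(1-q)}$. By convexity,
$e^{\lambda(Z-q)}\le Ze^{\lambda(1-q)}+(1-Z)e^{-\lambda q}$. Taking
expectations, and applying Lemma~\ref{tangent} at $x=\frac dq$ and
$x=-\frac{d}{1-q}$, we get
\begin{align*}
\E\,e^{\lambda(Z-q)}
&\le (q-d)\,e^{3d/q}+(1-q+d)\,e^{-3d/(1-q)}\\
&\le \left(q+2d+\frac{3d^2}{2q}\right)
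   +\left(1-q-2d+\frac{3d^2}{2(1-q)}\right)
 =1+\frac{3r}{2}.
\end{align*}
If $D/d\ge1$, then $\lambda(\Zb-q)=3r\,(3D/d-1)\ge6r$. Hence, by Markov's
inequality and independence,
\[
\Pr\{D/d\ge1\}\le e^{-6nr}\,\E\,e^{n\lambda(\Zb-q)}
\le e^{-6nr}\left(1+\frac{3r}{2}\right)^n\le e^{-9nr/2}.
\]
\end{pf}

We can now prove Theorem~\ref{main}. Let $k=nc$. By the definitions of $L$ and
$U$,
\begin{align}
L<\mu<U
&\iff \left|(4+k)D+1-2\Zb\right|<\sqrt{1+k\Zb(1-\Zb)}\notag\\
&\iff (4+k)D^2+2D(1-2\Zb)<\Zb(1-\Zb)\notag\\
&\iff kD^2<(\Zb-2D)(1-\Zb+2D).\label{quad}
\end{align}
In the second line we squared, used $1-(1-2\Zb)^2=4\Zb(1-\Zb)$, and divided by
$4+k$. Since $\Zb-2D=\mu+D$, the last condition says that $f(D)<0$, where
\[
f(x)=kx^2-(\mu+x)(1-\mu-x).
\]
This nonrandom quadratic is negative at $0$ and positive at $-\mu$ and $1-\mu$.
So it has roots $-\mu<d_-<0<d_+<1-\mu$, and it is negative exactly between
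them. Lemma~\ref{tail} applies to each root, with $r=1/k$. Therefore
\[
1-\Pr\{L<\mu<U\}=\Pr\{D/d_-\ge1\}+\Pr\{D/d_+\ge1\}
\le 2e^{-9/(2c)}=\delta,
\]
and Theorem~\ref{main} is proved. \hfill$\Box$

\bigskip

Several ingredients are classical. With $\epsilon=3d$, the statement of
Lemma~\ref{tail} is the Hoeffding--Massart tail bound used by Chen, and the
convexity and Markov steps in its proof are those of Hoeffding 1963.
Lemma~\ref{tangent} is the estimate $e^y\le1+y+\frac{y^2}{2(1-y/3)}$ from the
usual proof of Bernstein's inequality, with $y=3x$ and the denominator cleared.
That proof also takes $\lambda$ to be a deviation divided by a variance bound.
Obtaining confidence limits from a quadratic inequality goes back to Wilson
1927. The step we have not seen elsewhere is the centering at $q$. It makes the
weights $\mu$ and $1-\mu$ supply exactly the factor $1-x$ in
Lemma~\ref{tangent}, after which the linear terms cancel.

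\section{Application in Multistage Point Estimation}

Chen 2008 uses the interval to build multistage sampling plans. The equivalence
(\ref{quad}) also gives a quick justification of the final sample size that he
states, without proof, after his Theorem 2. The plan and the union bound below
are his.

\begin{theorem}
Let $Z$, $\mu$ and $\delta$ be as in Theorem~\ref{main}. Let $\varepsilon>0$ and
$0<\zeta<1/s$, and fix sample sizes $n_1<\dots<n_s$ with
$n_s>\frac{1}{2\varepsilon^2}\ln\frac{2}{\zeta\delta}$. Compute $\Zb_\ell$,
$L_\ell$ and $U_\ell$ from the first $n_\ell$ observations, with $\zeta\delta$
in place of $\delta$. Stop at the first stage $\ell$ for which
$U_\ell-\varepsilon<\Zb_\ell<L_\ell+\varepsilon$, and set
$\widehat\mu=\Zb_\ell$. Then sampling stops by stage $s$, and
$\Pr\{|\widehat\mu-\mu|<\varepsilon\}>1-\delta$.
\end{theorem}

\begin{pf}
The equivalence (\ref{quad}) is algebraic, so it holds with any real $t$ in
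place of $\mu$. The product on its right side is at most $\frac14$. Thus every
$t\in(L_s,U_s)$ satisfies
\[
(\Zb_s-t)^2\le\frac{1}{2n_s}\ln\frac{2}{\zeta\delta}<\varepsilon^2.
\]
Since $L_s<U_s$, the same holds at the two endpoints by continuity, so the
stopping condition is met at stage $s$. By Theorem~\ref{main}, all $s$
intervals contain $\mu$ with probability at least $1-s\zeta\delta>1-\delta$. On
that event, at the stopping stage,
$\mu-\varepsilon<U_\ell-\varepsilon<\widehat\mu<L_\ell+\varepsilon
<\mu+\varepsilon$.
\end{pf}

\end{document}
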